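# Distribution-free estimation of residual and local variance over convex classes: when the rate of noiseless regression is attained

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the residual variance from an independent and identically distributed sample. The response is bounded, the distribution of the covariate and the local variance are arbitrary, and the regression function belongs to a known convex symmetric class. Let $Q_n$ be the minimax squared error for learning this class from $n$ noiseless observations. Up to logarithmic factors, the minimax absolute error for the residual variance is always at least $n^{-1/2}+Q_n$. It is also at most this, again up to logarithmic factors, if the class is the unit ball of a Banach space whose dual has cotype 2. This covers all reproducing kernel Hilbert balls and Besov balls of continuous functions with both indices at least 2.

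The condition is essentially necessary. For an infinite-dimensional Banach space, the two rates agree up to a factor $n^{o(1)}$, uniformly over all finite families of evaluation functionals, if and only if the dual has cotype $2+\eta$ for every $\eta>0$. Our estimate replaces the first and second nearest neighbors by two linear predictors built on disjoint parts of the sample. It also yields an $L_1$ oracle inequality for the local variance.

**Key words:** residual variance, local variance, minimax rate, noiseless regression, Kolmogorov width, shattering dimension, volume ratio, cotype.

**AMS Subject classification:** 62G05, 62G20, 62C20, 46B07.

## 1 Introduction

Consider a random pair $(X,Y)$, where $X$ has distribution $\mu$ on a measurable space $\mathcal X$ and $Y$ is real with $|Y|\le1$. Among all predictors of $Y$ from $X$, the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ has the least mean squared error. This least error is the **residual variance**

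$$V=\mathbf E\{(Y-m(X))^2\}=\int\sigma^2\,d\mu ,$$

where $\sigma^2(x)=\mathbf{Var}\{Y\mid X=x\}$ is the **local variance**. Both are to be estimated from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

For $\mathcal X\subset\mathbb R^d$, Evans and Jones [12] and Liitiäinen et al. [17] studied

$$\frac1n\sum_{i=1}^n(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}),\tag{1}$$

where $N[i,1]$ and $N[i,2]$ index the first and second nearest neighbors of $X_i$. Ferrario and Walk [13] proved its strong consistency for bounded $Y$ and localized it to estimate $\sigma^2$. See also [7]. For bounded $X$, Lipschitz $m$ and $d\ge2$, the bias of (1) is $O(n^{-2/d})$, whatever $\mu$ is. This is smaller than the squared error $n^{-2/(d+2)}$ with which $m$ can be estimated. It is the squared error with which $m$ could be learned *if there were no noise*. We ask whether this is peculiar to nearest neighbors or is a general law.

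Call a nonempty class $\mathcal F$ of measurable functions on $\mathcal X$ **admissible** if it is convex, symmetric ($\mathcal F=-\mathcal F$) and bounded at each point, and if it has a countable subclass that is dense for pointwise convergence. The last condition only ensures measurability. Let $\mathcal D(\mathcal F)$ be the set of all distributions of $(X,Y)$ with $|Y|\le1$ whose regression function has a version in $\mathcal F$. We compare

$$R_n=\inf_{\hat V}\sup_{\mathcal D(\mathcal F)}\mathbf E|\hat V-V|
\qquad\text{and}\qquad
Q_n=\inf_{\hat m}\sup_{\mathcal D(\mathcal F),\,V=0}\mathbf E\int(\hat m-m)^2d\mu .$$

Earlier work on rates concerns particular classes. For Hölder functions of order $\alpha$, Cai et al. [6] treated grid designs. Newey and Robins [24] and McClean et al. [19] used products of two independently fitted residuals under regularity conditions on the design. With a design density bounded away from zero and infinity, this gives essentially the rate $n^{-1/2}+n^{-2\alpha/d}$, which was conjectured to be minimax for rough densities (see [19, 25]). Linear models are studied in [15, 16, 30]. If $\sigma^2$ is known to be constant, faster rates are possible [2, 9, 26]; we make no such assumption. I know of no earlier result that determines the rate for a general class.

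In Section 2 we extend (1) to an arbitrary admissible class and bound its error by Kolmogorov widths. We also bound $R_n$ from below by the shattering dimension. In Section 3 we treat the local variance. Section 4 contains the main result: for every admissible class,

$$c\Big(n^{-1/2}+\frac{Q_n}{\log^4n}\Big)\le R_n\le C\Big(n^{-1/2}+\kappa_n^2\log(2\kappa_n)\,\big(Q_n+\tfrac1n\big)\log n\Big),$$

where $\kappa_n$ is a volume ratio. It is bounded when $\mathcal F$ is the unit ball of a space whose dual has cotype 2. In Section 5 we show that this condition is necessary up to an arbitrarily small loss in the cotype exponent. The role of geometry here resembles that of quadratic convexity for linear estimates in Donoho et al. [10]. We do not determine the exact logarithmic factors, and we make no claim about computing time.

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants unless stated otherwise. In Euclidean spaces, $\|\cdot\|$ is the Euclidean or the operator norm, and $u_T$ is the restriction of a vector $u$ to an index set $T$.

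## 2 Residual Variance Estimation

For $x=(x_1,\dots,x_s)\in\mathcal X^s$, let $K_x\subset\mathbb R^s$ be the closure of $\{(f(x_1),\dots,f(x_s)):f\in\mathcal F\}$. This set is compact, convex and symmetric. We measure its size from outside by subspaces $U$, and from inside by cubes:

$$w_s=\min\Big\{1,\ \sup_{x\in\mathcal X^s}\ \inf_{\dim U\le s/16}\ \max_{v\in K_x}\frac{\operatorname{dist}(v,U)^2}{s}\Big\},$$

$$\gamma_k=\sup\big\{\gamma\in[0,1]:\ [-\gamma,\gamma]^k\subset K_x\text{ for some }x\in\mathcal X^k\big\}.$$

A convex set contains the interior of its closure. So for $\gamma<\gamma_k$ there are $k$ points on which $\mathcal F$ attains every vector of $[-\gamma,\gamma]^k$. With $s_j=\lfloor n2^{-j}\rfloor$, put

$$\rho_n=\frac1n\sum_{0\le j\le\log_2n}s_jw_{s_j},\qquad \Gamma_n=\max_{k\le n}\frac kn\,\gamma_k^2 .$$

The estimate is built in stages, each of which deals with half of the remaining observations. Let $S_0=\{1,\dots,n\}$. Given a set $S_j$ with $s=s_j\ge1$ elements, proceed as follows.

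(i) Choose a subspace $U\subset\mathbb R^{S_j}$ of dimension at most $s/16$. If $w_s=1$, take $U=\{0\}$. Otherwise enumerate the subspaces of such dimension that have a rational basis. Take the first one for which $\operatorname{dist}(v,U)^2\le s(w_s+1/n)$ for all $v\in K_{(X_i)_{i\in S_j}}$. In both cases, almost surely,

$$\operatorname{dist}\big((m(X_i))_{i\in S_j},U\big)^2\le s(w_s+1/n).\tag{2}$$

(ii) Choose a set $S_{j+1}\subset S_j$ with $s_{j+1}$ elements and put $G_j=S_j\setminus S_{j+1}$. Choose disjoint sets $T_1,T_2\subset S_{j+1}$ and linear maps $W_l:\mathbb R^{T_l}\to\mathbb R^{G_j}$ such that

$$\|W_l\|\le8,\qquad W_lu_{T_l}=u_{G_j}\quad(u\in U,\ l=1,2).\tag{3}$$

We show below that this is possible. One choice is fixed for each pair $(S_j,U)$.

(iii) For $i\in G_j$ put

$$Z_i=\big(Y_i-(W_1Y_{T_1})_i\big)\big(Y_i-(W_2Y_{T_2})_i\big).$$

The sets $G_j$ partition $\{1,\dots,n\}$, and all choices are measurable functions of $X_1,\dots,X_n$. Our counterpart of (1) is

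$$V_n=\frac1n\sum_{i=1}^nZ_i .$$

**Theorem 2.1** *Let $\mathcal F$ be admissible. For every distribution in $\mathcal D(\mathcal F)$ and all measurable $g_1,\dots,g_N:\mathcal X\to[-1,1]$,*

$$\mathbf E\max_{\nu\le N}\Big|\frac1n\sum_{i=1}^ng_\nu(X_i)Z_i-\int g_\nu\sigma^2d\mu\Big|\le C\Big(\sqrt{\frac{\log 2N}{n}}+\rho_n\Big).$$

*In particular, $\mathbf E|V_n-V|\le C(n^{-1/2}+\rho_n)$.*

The proof uses two known results. The first is the dual set sparsification lemma of Boutsidis et al. [5], with the standard basis as the second set. It replaces the bound on the number of points that share a nearest neighbor. Sparsification is used in a similar way for noiseless recovery in [23].

**Lemma 2.2** [5] *Let $U\subset\mathbb R^t$ be a subspace of dimension $r$, and let $h$ be an integer with $1\le r<h\le t$. There is a set $T$ of at most $h$ coordinates such that*

$$\|u\|\le\frac{1+\sqrt{t/h}}{1-\sqrt{r/h}}\,\|u_T\|\qquad(u\in U).$$

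**Lemma 2.3** (Talagrand [28]) *Let $\xi$ be a random vector in $[-1,1]^s$ with independent components. If $F$ is convex and $\ell$-Lipschitz on $[-1,1]^s$, then $\mathbf P\{|F(\xi)-\mathbf EF(\xi)|>t\}\le Ce^{-ct^2/\ell^2}$ for all $t>0$.*

**Proof of Theorem 2.1** In the first step we show that (3) can be achieved. If $U=\{0\}$, take $T_1=T_2=\emptyset$. Otherwise $s\ge16$, and $h=4\lfloor s/16\rfloor$ satisfies $s/8\le h\le s/4$ and $\dim U\le h/4$. Since $2(1+\sqrt8)<8$, Lemma 2.2 gives a set $T_1$ with $|T_1|\le s/4$ and $\|u\|\le8\|u_{T_1}\|$ on $U$.

Apply the lemma again to the restriction of $U$ to $S_j\setminus T_1$, taking $T_2=\emptyset$ if that restriction is zero. This gives $T_2\subset S_j\setminus T_1$ with $|T_2|\le s/4$ and $\|u_{S_j\setminus T_1}\|\le8\|u_{T_2}\|$ on $U$. Enlarge $T_1\cup T_2$ to a set $S_{j+1}$ of size $\lfloor s/2\rfloor$. The map $u_{T_l}\mapsto u_{G_j}$ is then well defined and has norm at most 8. Extend it by zero on the orthogonal complement of its domain.

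In the second step we bound the bias. Condition on $X_1,\dots,X_n$ and fix a stage $j$. The map $B_ly=y_{G_j}-W_ly_{T_l}$ on $\mathbb R^{S_j}$ has norm at most 9 and vanishes on $U$. With $v=(m(X_i))_{i\in S_j}$, (2) gives

$$\|B_lv\|^2\le81s_j(w_{s_j}+1/n).$$

For $i\in G_j$ the sets $\{i\},T_1,T_2$ are disjoint, so

$$\mathbf E\{Z_i\mid X_1,\dots,X_n\}=\sigma^2(X_i)+(B_1v)_i(B_2v)_i .$$

By the Cauchy-Schwarz inequality and $\sum_js_j\le2n$,

$$\frac1n\sum_{i=1}^n\big|\mathbf E\{Z_i\mid X_1,\dots,X_n\}-\sigma^2(X_i)\big|\le81(\rho_n+2/n).\tag{4}$$

In the third step we bound the fluctuations, still conditionally. The sum $\sum_{i\in G_j}g_\nu(X_i)Z_i$ is a quadratic form in $Y_{S_j}$. Its matrix is $B_1^\top\operatorname{diag}(g_\nu(X_i))B_2$, which has norm at most 81. The form is therefore a difference of two convex quadratic forms, each $162\sqrt{s_j}$-Lipschitz on the cube. By Lemma 2.3 and a union bound, the expected maximum over $\nu$ of its deviation from its conditional mean is at most $C\sqrt{s_j\log2N}$. The sum over $j$ is at most $C\sqrt{n\log 2N}$.

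Finally, by Hoeffding's inequality, the expected maximum of $|n^{-1}\sum_ig_\nu(X_i)\sigma^2(X_i)-\int g_\nu\sigma^2d\mu|$ is at most $C\sqrt{\log(2N)/n}$. Together with (4), this gives the assertion. ■

The next theorem applies to all estimates. Its proof uses Poissonization and moment matching in the manner of Wu and Yang [31]. Zeng et al. [32] used this method for treatment effects with discrete covariates.

**Theorem 2.4** *For every admissible class,*

$$R_n\ge c\Big(n^{-1/2}+\max_{k\le n\log n}\frac{k\,\gamma_k^2}{n\log n}\Big).$$

*In particular, $R_n\ge c(n^{-1/2}+\Gamma_n/\log n)$.*

**Proof** Let $X$ be constant, and let $Y$ be symmetric with values in $\{-1,0,1\}$. Then $m=0\in\mathcal F$ and $V=\mathbf P\{Y\ne0\}$. Estimating $V$ is estimating a Bernoulli parameter, so $R_n\ge cn^{-1/2}$.

Now fix $k\le n\log n$, a number $0<\gamma<\gamma_k$, and points $x_1,\dots,x_k$ on which $\mathcal F$ attains $[-\gamma,\gamma]^k$. Put

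$$q=k-1,\qquad J=\lceil2\log_2n\rceil,\qquad \tau=\frac1{24nJ}.$$

If $q<(640J)^2$, then $k\gamma^2/(n\log n)\le Cn^{-1/2}$ and nothing remains to be shown. So assume $q\ge(640J)^2$. This forces $n>10^5$.

In the first step we construct two priors. Let $P$ be the Chebyshev polynomial of degree $J-1$, transferred to $[1,J^2]$, and let $a_1<\dots<a_J$ be its extremal points. Let $u_1,\dots,u_J$ be the values at 0 of the Lagrange basis polynomials for these nodes. Then $\sum_iu_ia_i^l=1_{\{l=0\}}$ for $0\le l<J$. The signs of the $u_i$ alternate, as do those of $P(a_i)=\pm1$. Hence

$$\sum_i|u_i|=|P(0)|=\cosh\Big((J-1)\log\frac{J+1}{J-1}\Big)\le\cosh2<4 .$$

Define two distributions $\pi_+,\pi_-$ of a pair $(t,\theta)$. Under both, $t=a_i$ with probability $|u_i|/(4a_i)$, and $(t,\theta)=(0,0)$ with the remaining probability. Under $\pi_\pm$, given $t=a_i$, the variable $\theta$ is a uniform random sign if $\pm u_i>0$, and $\theta=0$ otherwise.

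Then $t$ has the same law under both priors, with $\mathbf Et\le1$ and $\mathbf Et^2\le J^2$. For even $b\ge2$ and $1\le l\le J$,

$$\mathbf E_+t^l\theta^b-\mathbf E_-t^l\theta^b=\tfrac14\sum_iu_ia_i^{l-1}=\tfrac14\,1_{\{l=1\}}.\tag{5}$$

For $b=0$ and for odd $b$ the difference vanishes.

Draw $(t_j,\theta_j)$, $j\le q$, independently from one of the priors. Define a finite measure $\lambda$ on $\mathcal X\times\{-1,1\}$ by

$$\lambda\{(x_j,\pm1)\}=\tfrac12\tau t_j(1\pm\gamma\theta_j)\quad(j\le q),\qquad \lambda\{(x_k,\pm1)\}=\tfrac12 .$$

Its total mass is $S=1+\tau\sum_jt_j$. The distribution $\lambda/S$ belongs to $\mathcal D(\mathcal F)$ and has

$$V=1-\gamma^2A/S,\qquad\text{where } A=\tau\sum_jt_j\theta_j^2 .$$

In the second step we show that the priors separate $V$. We have $\mathbf ES\le2$ and $\mathbf EA\le1$. The standard deviations of $A$ and $S$ are at most $\tau J\sqrt q$. Put $v_\pm=1-\gamma^2\mathbf E_\pm A/\mathbf ES$ and $\delta=\gamma^2q\tau/32$. By (5), $|v_+-v_-|\ge4\delta$. Moreover,

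$$\mathbf E_\pm|V-v_\pm|\le\gamma^2\,\mathbf E_\pm\{|A-\mathbf E_\pm A|+|S-\mathbf ES|\}\le2\gamma^2\tau J\sqrt q\le\delta/10 .$$

In the third step we show that the data do not distinguish the priors. Observe a Poisson process with intensity $2n\lambda$. The counts at $(x_j,\pm1)$ have means $\beta_\pm=n\tau t_j(1\pm\gamma\theta_j)$, and $\beta_++\beta_-\le J/12$. They equal $(a,b)$ with probability

$$\sum_{i\ge0}\frac{(-1)^i(\beta_++\beta_-)^i\beta_+^a\beta_-^b}{i!\,a!\,b!}.$$

A term with $i+a+b=l$ is $t_j^l$ times a polynomial in $\theta_j$ of degree at most $l$. For $l\le J$ it has the same expectation under both priors, by (5). For $l>J$, the absolute values of all such terms add up to at most $(J/6)^l/l!\le2^{-l}$. The pairs of counts are independent over $j$, and the counts at $x_k$ do not depend on the prior. So the two laws of the process have total variation distance at most $q2^{-J}\le(\log n)/n$.

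Finally, apply an estimate $\hat V$ with maximal risk $r$ to the first $n$ points of the process, taken in random order. Fewer than $n$ points occur with probability at most $2/n$. Otherwise the points used form an independent sample from $\lambda/S$. Decide for the prior whose value $v_\pm$ is nearer to $\hat V$. Each of the two error probabilities is at most $1/10+2/n+r/\delta$, while their sum is at least $1-(\log n)/n$. Hence $r\ge\delta/4$. Let $\gamma\uparrow\gamma_k$. ■

## 3 Local Variance Estimation: Oracle Inequality

Ferrario and Walk [13] average the summands of (1) over the cells of a partition. The variables $Z_i$ can be localized as well. To allow any model for $\sigma^2$, we use the minimum distance method (see Devroye and Lugosi [8]).

Let $h_1,\dots,h_N:\mathcal X\to[0,1]$ be measurable candidates, and let $\mathcal G$ consist of the functions $\operatorname{sign}(h_\nu-h_{\nu'})$. Let $\sigma_n^2$ be the first candidate that minimizes

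$$\Phi(h)=\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(X_i)\big(Z_i-h(X_i)\big)\Big| .$$

**Theorem 3.1** *Let $\mathcal F$ be admissible. For every distribution in $\mathcal D(\mathcal F)$,*

$$\mathbf E\int|\sigma_n^2-\sigma^2|\,d\mu\le3\min_\nu\int|h_\nu-\sigma^2|\,d\mu+C\Big(\sqrt{\frac{\log2N}{n}}+\rho_n\Big).$$

**Proof** Let $\Delta$ be the maximum, over $g\in\mathcal G$ and $\nu\le N$, of

$$\Big|\frac1n\sum_ig(X_i)(Z_i-h_\nu(X_i))-\int g(\sigma^2-h_\nu)\,d\mu\Big| .$$

By Theorem 2.1 and Hoeffding's inequality, $\mathbf E\Delta\le C(\sqrt{\log(2N)/n}+\rho_n)$. Let $h^*$ be a best candidate and $e=\int|h^*-\sigma^2|d\mu$. With $g=\operatorname{sign}(\sigma_n^2-h^*)$,

$$\int|\sigma_n^2-h^*|\,d\mu=\int g(\sigma^2-h^*)\,d\mu-\int g(\sigma^2-\sigma_n^2)\,d\mu\le e+\Phi(\sigma_n^2)+\Delta .$$

Since $\Phi(\sigma_n^2)\le\Phi(h^*)\le e+\Delta$, the triangle inequality completes the proof. ■

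For example, let $\sigma^2$ lie in a Hölder ball of any order $\beta>0$ on $[0,1]^d$. Take as candidates an $\epsilon$-net in the supremum norm, for which $\log N=O(\epsilon^{-d/\beta})$. For a suitable $\epsilon$ the error is $O(n^{-\beta/(2\beta+d)}+\rho_n)$, for every $\mu$.

For Lipschitz $m$, piecewise constant approximation gives $w_s=O(s^{-2/d})$. The case $\beta=1$ then recovers the rate $n^{-1/(d+2)}$ of [13].

## 4 Rate of Convergence

Theorem 2.1 involves widths and Theorem 2.4 involves cubes. We now compare the two. For a symmetric convex body $K\subset\mathbb R^k$, the outer volume ratio is

$$\operatorname{ovr}(K)=\min_{\mathcal E\supset K}\big(\operatorname{vol}\mathcal E/\operatorname{vol}K\big)^{1/k},$$

where $\mathcal E$ runs through the centered ellipsoids. Let $\kappa_n$ be the supremum of $\operatorname{ovr}(K_x)$ over all $k\le n$ and $x\in\mathcal X^k$ for which $K_x$ has interior points. Put $\kappa_n=1$ if there are none. By John's theorem, $\kappa_n\le\sqrt n$.

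A real Banach space has **cotype** $q$, with constant $C_q$, if

$$\Big(\sum_j\|a_j\|^q\Big)^{1/q}\le C_q\Big(\mathbf E\Big\|\sum_j\varepsilon_ja_j\Big\|^2\Big)^{1/2}$$

for all finite families $(a_j)$. Here the $\varepsilon_j$ are independent uniform signs. We say that $\mathcal F$ is **generated by** a Banach space $E$ if there are functionals $\phi_x\in E^*$ such that

$$\mathcal F=\{x\mapsto\phi_x(\theta):\ \theta\in E,\ \|\theta\|\le1\}.$$

**Theorem 4.1** *a) For every admissible class $\mathcal F$,*

$$c\Big(n^{-1/2}+\frac{Q_n}{\log^4n}\Big)\le R_n\le C\Big(n^{-1/2}+\kappa_n^2\log(2\kappa_n)\,\big(Q_n+\tfrac1n\big)\log n\Big).$$

*The upper bound holds for the estimate $V_n$.*

*b) If $\mathcal F$ is generated by $E$ and $E^*$ has cotype 2 with constant $C_2$, then $\kappa_n\le CC_2^2$. Hence $R_n$ and $n^{-1/2}+Q_n$ agree up to a factor $O(\log^4n)$, where the constant depends only on $C_2$.*

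The next lemma collects the geometric results that we use. For a compact symmetric convex set $K$, let $v(r)$ be the largest number of coordinates on which the projection of $K$ contains the centered cube of half side $r$. Up to a constant factor in $r$, this is the scale-sensitive shattering dimension of $K$.

**Lemma 4.2**

*a) (Spielman and Srivastava [27]) If $\Pi$ is an orthogonal projection of rank $k$ in $\mathbb R^s$, there is a set $T$ of at least $\lfloor k/4\rfloor$ coordinates with $\Pi_{TT}\succeq\frac{k}{4s}I$.*

*b) Let $K\subset[-1,1]^t$ be compact, convex and symmetric, and let $0<r<1$. Then $K$ can be covered by $(2/r)^{Cv(cr)}$ Euclidean balls of radius $r\sqrt t$ (Mendelson and Vershynin [21]). It can also be covered by $2\exp(Cv(cr)\log^2(2t/r))$ cubes of half side $r$ (Alon et al. [1]).*

*c) (Bourgain and Milman [4]) If the norm whose unit ball is the polar body $K^\circ$ has cotype 2 with constant $C_2$, then $\operatorname{ovr}(K)\le CC_2^2$.*

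Part c) is a weak form of the volume ratio bound for $K^\circ$ in [4], combined with the reverse Santaló inequality of the same paper.

The main step is the following lemma. Volume has been related to approximation numbers by Milman and Pisier [22], and to shattering by Mendelson and Schechtman [20].

**Lemma 4.3** *For each $1\le s\le n$ there is an integer $l$ with $cs/\log(2\kappa_n)\le l\le s$ and $w_s\le C\kappa_n^2\gamma_l^2$. Consequently,*

$$\rho_n\le C\kappa_n^2\log(2\kappa_n)\,\Gamma_n\log n .$$

**Proof** Write $\kappa=\kappa_n$. The choice $U=\{0\}$ shows that $w_s\le\gamma_1^2$, so $l=1$ works for $s<64$. If $w_s=0$, take $l=s$. Now let $s\ge64$ and $w_s>0$. Put $k=\lfloor s/16\rfloor$ and $\epsilon^2=w_s/3$. Choose $x\in\mathcal X^s$ such that

$$\max_{v\in K_x}\operatorname{dist}(v,U)^2>2s\epsilon^2\quad\text{whenever }\dim U\le k.\tag{6}$$

In the first step we find many coordinates on which $K_x$ is spread out in every direction. Let $\Sigma$ maximize $\det(\epsilon^2I+\Sigma)$ over the convex hull of $\{vv^\top:v\in K_x\}$. Differentiating in the direction $vv^\top-\Sigma$ gives

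$$v^\top(\epsilon^2I+\Sigma)^{-1}v\le\operatorname{tr}\big(\Sigma(\epsilon^2I+\Sigma)^{-1}\big)\le s\qquad(v\in K_x).$$

If the $(k+1)$-th largest eigenvalue of $\Sigma$ were at most $\epsilon^2$, the span of $k$ leading eigenvectors would violate (6). Hence $\Sigma\succeq\epsilon^2\Pi$ for an orthogonal projection $\Pi$ of rank $k$. By Lemma 4.2a there is a set $T$ of size $t\ge s/128$ with

$$\Sigma_{TT}\succeq\frac{\epsilon^2}{128}I .\tag{7}$$

Let $K=K_{x_T}\subset\mathbb R^t$, the projection of $K_x$ onto these coordinates. By (7) it has interior points.

In the second step we show that $K$ fills a large part of a small cube. Take an ellipsoid $\mathcal E=\{v:v^\top Mv\le1\}\supset K$ with $\operatorname{vol}\mathcal E\le\kappa^t\operatorname{vol}K$. The matrix $\Sigma_{TT}$ is a convex combination of matrices $vv^\top$ with $v\in K$. So $\operatorname{tr}(M\Sigma_{TT})\le1$, and (7) gives $\operatorname{tr}M\le128/\epsilon^2$.

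Put $b=\epsilon/10$. For $v$ uniformly distributed on $[-b,b]^t$, we have $\mathbf E\,v^\top Mv=b^2\operatorname{tr}M/3<1/2$. By Markov's inequality, $H=\mathcal E\cap[-b,b]^t$ has volume at least $\frac12(2b)^t\ge b^t$.

By symmetry and the Brunn-Minkowski inequality, $\operatorname{vol}(K\cap(z+H))$ is largest at $z=0$. It vanishes for $z$ outside $K+H\subset2\mathcal E$. Therefore

$$\operatorname{vol}K\,\operatorname{vol}H=\int\operatorname{vol}(K\cap(z+H))\,dz\le(2\kappa)^t\operatorname{vol}K\,\operatorname{vol}(K\cap H).$$

Thus $K'=b^{-1}K\cap[-1,1]^t$ has volume at least $(2\kappa)^{-t}$.

In the third step we extract a cube. A Euclidean ball of radius $r\sqrt t$ has volume at most $(5r)^t$. For $r=1/(20\kappa)$, at least $2^t$ such balls are needed to cover $K'$. By Lemma 4.2b, some projection of $K'$ onto $l$ coordinates, with $(40\kappa)^{Cl}\ge2^t$, contains a cube of half side $cr$. Hence $l\ge c's/\log(2\kappa)$ and $\gamma_l\ge crb\ge c'\sqrt{w_s}/\kappa$.

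It follows that $sw_s\le C\kappa^2\log(2\kappa)\,n\Gamma_n$ for all $s\le n$. The sum defining $\rho_n$ has at most $1+\log_2n$ terms. ■

That the shattering dimension governs noiseless learning is known in other forms (see Bartlett and Long [3]). We prove the form needed here.

**Lemma 4.4** *For every admissible class, $\Gamma_n\le8Q_n+1/n$ and $Q_n\le C(\Gamma_n\log^3n+1/n)$.*

**Proof** Let $2\le k\le n$ and $\gamma<\gamma_k$, and take points $x_1,\dots,x_k$ on which $\mathcal F$ attains $[-\gamma,\gamma]^k$. Give mass $1/(2n)$ to each of the first $k-1$ points and the remaining mass to $x_k$. Let the values $m(x_j)=\pm\gamma$ have independent uniform signs. Each of the first $k-1$ points is unobserved with probability at least $1/2$. So $Q_n\ge(k-1)\gamma^2/(4n)\ge k\gamma^2/(8n)$. The term $k=1$ of $\Gamma_n$ is at most $1/n$. This proves the first inequality.

For the second, fix $x\in\mathcal X^n$, put $K=K_x\cap[-1,1]^n$, and let $y\in K$. For $I\subset\{1,\dots,n\}$, let $y^I$ be the element of least Euclidean norm among those in $K$ that agree with $y$ on $I$. Let $I$ be a uniformly distributed subset. Then $h=(y^I-y)/2$ lies in $K$ and vanishes on $I$.

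Cover $K$ by $N_r$ cubes of half side $r$. If $h'$ is the center of a cube containing $h$, then the set $\{i:|h'_i|>r\}$ contains $\{i:|h_i|>2r\}$ and is disjoint from $I$. A fixed set of size $u$ is disjoint from $I$ with probability $2^{-u}$. By a union bound,

$$\mathbf E\,\#\{i:|h_i|>2r\}\le\log_2N_r+2 .$$

By the definition of $\Gamma_n$, we have $v(cr)\le n\Gamma_n/(cr)^2$. For $r\ge1/n$, Lemma 4.2b therefore bounds the right-hand side by $C(1+n\Gamma_nr^{-2}\log^2n)$. For $r<1/n$ we use the trivial bound $n$. Hence

$$\mathbf E\|h\|^2=\int_0^{1/2}8r\,\mathbf E\,\#\{i:|h_i|>2r\}\,dr\le C(1+n\Gamma_n\log^3n).$$

Now let $x$ consist of $X_1,\dots,X_{n-1}$ and an independent query point, and let $y$ be the vector of values of $m$. Predict $y_n$ by the average of $y_n^I$ over all $I\subset\{1,\dots,n-1\}$. This uses only observed responses. It is measurable because $K_x$ is the closure of a countable family of measurable vectors. The rule $y^I$ is equivariant under permutations and makes no error on $I$. By Jensen's inequality and exchangeability, the risk is at most $\frac2n\mathbf E\|y^I-y\|^2=\frac8n\mathbf E\|h\|^2$. ■

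**Proof of Theorem 4.1** The lower bound in a) follows from Theorem 2.4 and the second inequality of Lemma 4.4. The upper bound follows from Theorem 2.1, Lemma 4.3 and the first inequality of Lemma 4.4.

For b), the norm with unit ball $K_x^\circ$ is $a\mapsto\|\sum_ia_i\phi_{x_i}\|_{E^*}$. This is the norm of a subspace of $E^*$, so Lemma 4.2c applies. ■

For polynomial decay of $\gamma_k$, most of the logarithms disappear.

**Corollary 4.5** *Let $\mathcal F$ be admissible, with $\sup_n\kappa_n<\infty$ and $\gamma_k\asymp k^{-a}$ for some $a>0$. If $a\ge1/4$, then $R_n\asymp n^{-1/2}$. If $a<1/4$, then*

$$c(n\log n)^{-2a}\le R_n\le Cn^{-2a}.$$

*The constants depend on $\mathcal F$.*

**Proof** Lemma 4.3 gives $w_s=O(s^{-2a})$, hence $\rho_n=O(n^{-2a}+n^{-1}\log n)$. Apply Theorem 2.1, and Theorem 2.4 with $k=\lfloor n\log n\rfloor$. ■

We give three examples.

*Kernels.* For a ball of any radius in a separable reproducing kernel Hilbert space of measurable functions, every $K_x$ is an ellipsoid, so $\kappa_n=1$. The constants in Theorem 4.1 depend on neither the kernel nor the radius.

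*Besov balls.* Consider a ball of $B^\alpha_{p,q}([0,1]^d)$ with $2\le p,q\le\infty$ and $\alpha>d/p$. Through wavelet coefficients the space is isomorphic to a sequence space $\ell_q(\ell_p)$, whose dual has cotype 2. Disjoint bumps give $\gamma_k\ge ck^{-\alpha/d}$. The entropy bound $O(\epsilon^{-d/\alpha})$ in the supremum norm [11] gives the reverse inequality. So Corollary 4.5 holds with $a=\alpha/d$.

Hölder balls obey the same bounds, since they contain the bumps and lie in a ball of $B^\alpha_{\infty,\infty}$. In particular, for $d>4$ and arbitrary $\mu$, no estimate improves on the order $n^{-2/d}$ of (1) by more than a factor of order $(\log n)^{2/d}$.

*Functional linear regression.* Let $2\le p<\infty$ and $1/p+1/p'=1$. Let $X$ take values in the unit ball of $L_{p'}[0,1]$, and let $m(x)=\int\theta x$ with $\|\theta\|_p\le1$. The space $L_{p'}$ has cotype 2. The inequality $\mathbf E\|\sum_{i\le k}\varepsilon_ix_i\|_{p'}\le k^{1/p'}$ gives $\gamma_k\le k^{-1/p}$, and disjointly supported $x_i$ give equality. Hence $V$ can be estimated uniformly at the rate $n^{-1/2}$ if and only if $p\le4$.

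## 5 Necessity of the Cotype Condition

For a Banach space $E$ put

$$\Psi_n(E)=\sup_{\mathcal F}\frac{R_n}{n^{-1/2}+Q_n},$$

where $\mathcal F$ runs through the classes generated by $E$ on finite sets $\mathcal X$. By Theorem 4.1a, the ratio is at least $c/\log^4n$ for every class. So $\Psi_n(E)$ measures the only way in which the equivalence can fail by a power of $n$.

**Theorem 5.1** *Let $E$ be an infinite-dimensional real Banach space. Let $r\in[2,\infty]$ be the infimum of all $q$ for which $E^*$ has cotype $q$.*

*a) If $r=2$, then $\Psi_n(E)=O(n^\eta)$ for every $\eta>0$.*

*b) If $r>2$, then for all sufficiently large $n$,*

$$\Psi_n(E)\ge\frac{c\,n^{(r-2)/(4r+4)}}{\log^4n},$$

*where the exponent is read as $1/4$ for $r=\infty$.*

We use two classical facts.

**Lemma 5.2** *a) In a space of finite cotype $q$, every $k$-dimensional subspace has cotype 2 constant at most $C'k^{1/2-1/q}$, where $C'$ depends only on the space and on $q$.*

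*b) With $E$ and $r$ as in Theorem 5.1, for every $M$ there is a linear map $\iota:\mathbb R^M\to E^*$ with $\|a\|_r\le\|\iota a\|\le2\|a\|_r$.*

Part a) follows from Tomczak-Jaegermann [29] and the equivalence of Gaussian and Rademacher averages in spaces of finite cotype [18]. Part b) is the theorem of Maurey and Pisier [18].

**Proof of Theorem 5.1** If $r=2$, Lemmas 5.2a and 4.2c give $\kappa_n=O(n^\eta)$ for every $\eta>0$, uniformly in $\mathcal F$. So a) follows from Theorem 4.1a.

For b), let $1/r+1/r'=1$ and $b=3/(4+4/r)\in(1/2,3/4]$. Let $k$ be the power of two with $n^b/2<k\le n^b$, and put $M=k^2$. Let $h_1,\dots,h_M\in\{-1,1\}^M$ be the rows of a Hadamard matrix. Take $\mathcal X=\{1,\dots,M\}$ and

$$\phi_i=2n^{-1/2}k^{1/r'}\,\iota h_i .$$

Every member of the resulting class has the form $i\mapsto\langle\beta,h_i\rangle$. The set of attainable $\beta$ has support function $a\mapsto2n^{-1/2}k^{1/r'}\|\iota a\|$. It therefore contains the $\ell_{r'}$-ball of radius $n^{-1/2}k^{1/r'}$ and lies in the ball of four times this radius.

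In the first step we bound $Q_n$. By Hölder's inequality, every attainable $\beta$ satisfies

$$\|\beta\|_1\le4n^{-1/2}k^{1/r'}M^{1/r}=4n^{-1/2}k^{1+1/r}\le4n^{1/4}.$$

If $K_x\supset[-\gamma,\gamma]^l$, then the maximal inequality for Rademacher sums gives

$$l\gamma\le\mathbf E\sup_{f\in\mathcal F}\sum_{j\le l}\varepsilon_jf(x_j)\le4n^{1/4}\sqrt{2l\log2M}.$$

Thus $\Gamma_n\le Cn^{-1/2}\log n$. By Lemma 4.4, $Q_n\le Cn^{-1/2}\log^4n$.

In the second step we bound $R_n$ from below, using a sparse prior as in [14]. Let $X$ be uniform on $\mathcal X$, and let $Y\in\{-1,1\}$ have conditional mean $\langle\beta,h_X\rangle$. Divide the coordinates of $\beta$ into $k$ blocks of size $k$. In each block, independently, set one uniformly chosen coordinate to $\pm n^{-1/2}$ with a uniform sign, and set the others to zero. Every such $\beta$ is attainable.

By Hoeffding's inequality, the event $\Omega=\{\max_i|\langle\beta,h_i\rangle|\le1\}$ has probability at least $1-2Me^{-n/(2k)}$, which tends to 1. Condition the prior on $\Omega$. The distributions so obtained lie in $\mathcal D(\mathcal F)$ and have $V=1-k/n$, whereas $\beta=0$ gives $V=1$.

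Let $\beta,\beta'$ be independent draws from the unconditioned prior. The coordinates of $h_X$ are orthonormal. So the chi-square divergence of the mixture from the sample law for $\beta=0$ satisfies

$$1+\chi^2\le\frac{\mathbf E\,e^{n\langle\beta,\beta'\rangle}}{\mathbf P(\Omega)^2}=\frac{\big(1+(\cosh1-1)/k\big)^k}{\mathbf P(\Omega)^2}\le2$$

for large $n$. The total variation distance is then at most $1/2$, and $R_n\ge ck/n\ge c'n^{b-1}$. Since $b-1/2=(r-2)/(4r+4)$, the assertion follows. ■

The classes in this proof depend on $n$. The last result shows that the equivalence can also fail for a single class. Compared with Corollary 4.5, it shows that the order of $\gamma_k$ alone does not determine the exponent of $R_n$.

**Proposition 5.3** *Let $0<a<1/2$. On $\mathcal X=\{-1,1\}^{\mathbb N}$, let $\mathcal F$ be the convex hull of the functions $x\mapsto\pm b_jx^{(j)}$, where $x^{(j)}$ is the $j$-th coordinate and $b_j=(\log(j+2))^{-a}$. Then $\gamma_k\asymp k^{-a}$ and $Q_n=O(n^{-2a}\log^3n)$, but $R_n\ge cn^{-2a/(2a+1)}$ for large $n$.*

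**Proof** The first $2^k$ coordinates of $k$ suitable points show all sign patterns, so $\gamma_k\ge b_{2^k}\ge ck^{-a}$.

Conversely, for any $k$ points put $S_j=\sum_{i\le k}\varepsilon_ix_i^{(j)}$ and $\Xi=\sup_j|S_j|/\sqrt{k\log(j+2)}$. Hoeffding's inequality and a union bound give $\mathbf E\,\Xi\le C$. Since $|S_j|\le k^{1-2a}|S_j|^{2a}$, we have $b_j|S_j|\le k^{1-a}\Xi^{2a}$. As in the preceding proof, this gives $\gamma_k\le Ck^{-a}$. Lemma 4.4 now gives the bound on $Q_n$.

Let $\delta=(2n)^{-2a/(2a+1)}$ and $M=\lceil e^{n\delta}\rceil$. For large $n$ we have $\log(M+2)\le2n\delta$, and therefore $\sqrt\delta\le b_M$. Let $X$ have independent uniform coordinates, and let $Y\in\{-1,1\}$. Compare $m=0$ with $m(x)=\sqrt\delta\,x^{(j)}$, where $j$ is uniform on $\{1,\dots,M\}$. The values of $V$ differ by $\delta$, and $\chi^2\le(1+\delta)^n/M\le1$. Hence $R_n\ge c\delta$. ■
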